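# A SHORT PROOF OF THE ITERATED LOGARITHM BOUND FOR LINEAR TEMPORAL-DIFFERENCE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, a short proof is given of Tadić's theorem that the error of temporal-difference learning with linear function approximation is almost surely $O(n^{-1/2}(\log\log n)^{1/2})$. As in the original theorem, the cost is discounted, the Markov chain is positive Harris and satisfies moment and mixing conditions, and the step sizes behave like $\gamma/n$ with $\gamma$ large enough. The error trajectory is divided by its own size at the times when it is largest, and the rate is read off a linear differential equation. The resulting constant is explicit, does not involve the dimensions, and is at most one twelfth of the original one.

## 1. INTRODUCTION

Temporal-difference learning fits a linear model to the discounted cost of a Markov chain by following a single trajectory. Its almost sure convergence was established under general conditions in (Tsitsiklis and Van Roy, 1997). The main theorem of (Tadić, 2002) adds the rate $O(n^{-1/2}(\log\log n)^{1/2})$ with an explicit constant. It allows a continuous state-space, unbounded features and an arbitrary initial distribution.

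The main difficulty is that the error is multiplied at each step by a random matrix, and these matrices are dependent, unbounded and non-symmetric. Rates for linear recursions have been obtained through products of matrices (Chong et al., 1999), (Tadić, 2004), and by transferring almost sure invariance principles from the coefficients to the iterates (Kouritzin, 1996), (Berger, 1997). Symmetric matrices with more slowly decreasing steps are treated in (Kouritzin and Sadeghi, 2015). The recent Lyapunov argument of (Liu et al., 2026) covers nonlinear recursions, but it requires uniformly Lipschitz updates and gives only polynomial rates with exponents below $1/2$.

In this paper, the theorem of (Tadić, 2002) is proved by one compactness argument. No product of random matrices is estimated, and neither boundedness nor convergence of the iterates is established beforehand. The random matrices enter only through the ergodic theorem, and all probabilistic estimates are made for the stationary chain. Apart from standard facts, the only result quoted is Strassen's law for real stationary martingale differences.

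Several ideas are borrowed. Dividing iterates by their own norm is the device of (Borkar and Meyn, 2000). The closest method is that of (Liu et al., 2025), where this device is combined with the Arzelà–Ascoli theorem and a law of large numbers to prove boundedness. Here it is applied on the iterated logarithm scale, where the noise survives in the limit and determines the constant. Maximizing a linear functional over the limiting noise paths goes back to (Strassen, 1964). The remaining sources are named where they are used.

## 2. MAIN RESULTS

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain in $R^{d'}$ with transition kernel $P$ and $n$-step kernels $P_n$, where $P_0$ is the identity. Let $c:R^{d'}\times R^{d'}\to R$ and $\phi:R^{d'}\to R^d$ be Borel-measurable. Let $\alpha\in(0,1)$, $\lambda\in[0,1]$ and $\beta=\alpha\lambda$. Starting from an arbitrary random vector $\theta_0$, the algorithm computes, for $n\ge0$,

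$$\theta_{n+1}=\theta_n+\gamma_{n+1}d_{n+1}e_{n+1},\tag{1}$$

$$d_{n+1}=c(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n),\tag{2}$$

$$e_{n+1}=\beta e_n+\phi(X_n),\qquad e_0=0.\tag{3}$$

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Moreover, $\|Y\|_2=(E\|Y\|^2)^{1/2}$, $\pi(h)=\int h\,d\pi$ and $\tilde c(x)=\int c(x,x')P(x,dx')$. The assumptions are as follows.

**A1.** The numbers $\gamma_n$ are positive, $n\gamma_n\to\gamma\in(0,\infty)$, and $\gamma'=\limsup_n n|\gamma_n\gamma_{n+1}^{-1}-1|<\infty$.

**A2.** The chain is positive Harris, with unique invariant probability measure $\pi$.

**A3.** There are $p\in[2,\infty)$ and a Borel function $f\ge0$ such that $\pi(f^{2p})<\infty$ and, for all $x$,

$$\|\phi(x)\|\le f(x),\qquad \int c^2(x,x')P(x,dx')\le f^2(x).$$

**A4.** There are $q\in[2,\infty)$ and a Borel function $g\ge0$ such that $\pi(g^q)<\infty$ and

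$$\sum_{n=0}^\infty\|(P_nh)(x)-\pi(h)\|\le g(x)\quad\text{for $\pi$-almost all }x,$$

whenever $h$ is one of the functions $\phi\,(P_m\phi^T)$, $\phi\,(P_m\tilde c)$, $m\ge0$.

**A5.** The matrix $\pi(\phi\phi^T)-(2\gamma)^{-1}(1-\alpha)^{-1}(1-\beta)I$ is positive definite.

Assumptions A1, A2 and A5 are those of (Tadić, 2002), while A3 and A4 are slightly weaker. In that paper $p,q>2$, A4 is imposed at every $x$, and a further summability condition is placed on $f$. The bound on $c$ is assumed there with a larger exponent, which implies the one above by the Jensen inequality.

Let

$$A_*=-\pi(\phi\phi^T)+(\alpha-\beta)\sum_{m=0}^\infty\beta^m\pi(\phi\,P_{m+1}\phi^T),\qquad b_*=\sum_{m=0}^\infty\beta^m\pi(\phi\,P_m\tilde c),\tag{4}$$

$$K=3(1-\beta)^{-1}\pi(f^{2p})^{1/p},\qquad L=2(1-\beta)^{-1}\pi(g^q)^{1/q}.$$

Let $\lambda_{\min}$ be the least real part of an eigenvalue of $-A_*$, and let $\tilde\lambda_{\min}=\lambda_{\min}-(2\gamma)^{-1}$.

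**Theorem 1.** *Let A1 – A5 hold. Then $\tilde\lambda_{\min}>0$ and, with $\theta_*=-A_*^{-1}b_*$,*

$$\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{1/2}\|\theta_n-\theta_*\|\le C=\frac{3\gamma K^2(K+L)}{\lambda_{\min}\tilde\lambda_{\min}}\quad w.p.1,\tag{5}$$

*for every $\theta_0$ and every distribution of $X_0$.*

**Remark.** The constant in (Tadić, 2002, Theorem 1) is

$$36(1+\gamma+\gamma')\Big(1+\frac{K+(2\gamma)^{-1}}{\tilde\lambda_{\min}}\Big)(K+L)(1+K)\Big(1+\frac1{\lambda_{\min}}\Big),$$

which is at least $12C$. There, $\lambda_{\min}$ is called the minimal eigenvalue of $-A_*$. Since $A_*$ need not be symmetric, this could also mean the least eigenvalue $\mu$ of $-(A_*+A_*^T)/2$. By Lemma 1 below, replacing $\lambda_{\min}$ with $\mu$ only enlarges the constants. Hence Theorem 1 contains the original theorem under either reading.

## 3. PROOF OF THE MAIN RESULTS

Lemma 1 collects elementary bounds. Lemma 2 is deterministic and is the core of the proof, and Lemma 3 verifies its hypotheses. These three lemmas give the rate with an explicit, dimension-free constant. Lemma 4 only compares that constant with $C$.

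The following notation is used:

$$F=\pi(f^4)^{1/2},\qquad G=\pi(g^2)^{1/2},\qquad \tilde A=A_*+(2\gamma)^{-1}I,\qquad\tilde\mu=\mu-(2\gamma)^{-1},$$

$$a=1+2\|\theta_*\|,\qquad \sigma=a\Big(\frac F{(1-\beta)^2}+\frac G{1-\beta}\Big),\qquad \Gamma=\sup_{\|v\|=1}\int_0^\infty\|v^Te^{u\tilde A}\|^2du.$$

**Lemma 1.** *Let A1 – A3 and A5 hold. Then $\|A_*\|\le2F$, $|\mathrm{tr}\,A_*|\le2F$ and $\|b_*\|\le F/(1-\beta)$. Moreover, $\lambda_{\min}\ge\mu>(2\gamma)^{-1}$ and*

$$\|e^{u\tilde A}\|\le e^{-\tilde\mu u},\qquad u\ge0.\tag{6}$$

*In particular, $\Gamma\le(2\tilde\mu)^{-1}$.*

*Proof.* Each $P_m$ is a contraction of $L^2(\pi)$, so $\pi(fP_mf)\le\pi(f^2)\le F$. Since $|\tilde c|\le f$ and $0\le\alpha-\beta\le1-\beta$, the series in (4) converge and the first three bounds hold. As in (Tsitsiklis and Van Roy, 1997), the same contraction property gives, for a unit vector $v$ and $\psi=v^T\phi$,

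$$-v^TA_*v\ge\Big(1-\frac{\alpha-\beta}{1-\beta}\Big)\pi(\psi^2)=\frac{1-\alpha}{1-\beta}\,\pi(\psi^2)>\frac1{2\gamma},$$

where the last step is A5. Thus $\tilde\mu>0$. Evaluating the Hermitian form of $-(A_*+A_*^T)/2$ at an eigenvector of $A_*$ gives $\lambda_{\min}\ge\mu$. Finally, $\frac{d}{du}\|e^{u\tilde A}v\|^2\le-2\tilde\mu\|e^{u\tilde A}v\|^2$, which yields (6). ∎

Let $\ell_n=(2n\log\log n)^{1/2}$, $n\ge3$. Let $\mathcal S^d_\sigma$ be the set of absolutely continuous functions $s:[0,1]\to R^d$ with $s(0)=0$ and $\int_0^1\|s'(t)\|^2dt\le\sigma^2$. This set is compact in the uniform norm. A sequence $\{(A_n,\xi_n)\}_{n\ge1}$ of matrices and vectors is called *regular* if

$$\frac1n\sum_{k=1}^nA_k\to A_*,\qquad\sup_n\frac1n\sum_{k=1}^n\|A_k\|^2<\infty,\tag{7}$$

and if, in the uniform norm on $[0,1]$,

$$\mathrm{dist}(s_n,\mathcal S^d_\sigma)\to0,\qquad\text{where } s_n(t)=\ell_n^{-1}\sum_{1\le k\le nt}\xi_k.\tag{8}$$

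**Lemma 2.** *Let A1 hold, let $\sigma\ge0$, and let $A_*$ be any matrix satisfying (6) for some $\tilde\mu>0$. If $\{(A_n,\xi_n)\}$ is regular and*

$$x_n=x_{n-1}+\gamma_n(A_nx_{n-1}+\xi_n),\qquad n\ge1,\tag{9}$$

*then $\limsup_n(n/\log\log n)^{1/2}\|x_n\|\le\sigma(2\gamma\Gamma)^{1/2}$.*

*Proof.* Put $\gamma_0=1$ and $z_n=x_n/\gamma_n$. Then (9) becomes

$$z_n-z_{n-1}=\gamma_{n-1}B_nz_{n-1}+\xi_n,\qquad B_n=A_n+(\gamma_n^{-1}-\gamma_{n-1}^{-1})I.\tag{10}$$

By A1, the differences $\gamma_n^{-1}-\gamma_{n-1}^{-1}$ are bounded and their averages tend to $\gamma^{-1}$. So $\{B_n\}$ satisfies (7) with the limit $B=A_*+\gamma^{-1}I$.

Let $r_n=\|z_n\|/\ell_n$ and $r=\limsup_nr_n\in[0,\infty]$. Since $n\gamma_n\to\gamma$, it suffices to show that $r\le\sigma(\Gamma/\gamma)^{1/2}$. It may be assumed that $r>0$.

*Rescaling.* Choose a subsequence along which $r_n\to r$. If $r=\infty$, choose it so that also $r_n=\max_{3\le k\le n}r_k$. From now on, $n$ runs through this subsequence. In both cases, for each $\varepsilon\in(0,1)$,

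$$\max_{\lfloor\varepsilon n\rfloor\le k\le n}r_k\le(1+o(1))\,r_n.$$

Let $Z_n(t)=z_{\lfloor nt\rfloor}/\|z_n\|$. As $\ell_k/\ell_n\le(k/n)^{1/2}$ for $3\le k\le n$,

$$\|Z_n(1)\|=1,\qquad\|Z_n(t)\|\le(1+o(1))\,t^{1/2}\quad\text{uniformly on }[\varepsilon,1].\tag{11}$$

Summing (10) gives

$$Z_n(1)-Z_n(t)=J_n(t)+r_n^{-1}(s_n(1)-s_n(t)),\tag{12}$$

where

$$J_n(t)=\frac1n\sum_{nt<k\le n}B_kw_{n,k},\qquad w_{n,k}=n\gamma_{k-1}Z_n\Big(\frac{k-1}n\Big).$$

*Passing to the limit.* By A1 and (11), the vectors $w_{n,k}$ with $\varepsilon n<k\le n$ are bounded uniformly in $n$. The Cauchy–Schwarz inequality and (7) therefore give a constant $M_\varepsilon$ such that

$$\|J_n(t)-J_n(t')\|\le M_\varepsilon(|t-t'|+n^{-1})^{1/2},\qquad t,t'\in[\varepsilon,1].$$

Also, $J_n(1)=0$. By the Arzelà–Ascoli theorem (applied to the polygonal interpolations) and a diagonal argument, $J_n$ converges along a further subsequence, locally uniformly on $(0,1]$, to a continuous function. By (8), it can also be arranged that $s_n\to s\in\mathcal S_\sigma^d$ uniformly. Then (12) shows that $Z_n$ converges locally uniformly on $(0,1]$ to a continuous function $Z$. By (11), $\|Z(1)\|=1$ and $\|Z(t)\|\le t^{1/2}$.

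Fix $t\in(0,1)$. For every continuous $w:[t,1]\to R^d$,

$$\frac1n\sum_{nt<k\le n}B_kw(k/n)\to\int_t^1Bw(y)\,dy.$$

Indeed, this holds for step functions because the averages of $B_k$ tend to $B$. It extends to their uniform limits because the averages of $\|B_k\|$ are bounded. For $w(y)=\gamma Z(y)/y$, the difference $w_{n,k}-w(k/n)$ tends to zero uniformly over $nt<k\le n$. Hence the limit of (12) is

$$Z(1)-Z(t)=\int_t^1HZ(y)\frac{dy}y+r^{-1}(s(1)-s(t)),\tag{13}$$

where $H=\gamma B=\frac12I+\gamma\tilde A$, and $r^{-1}=0$ if $r=\infty$.

*Solving the equation.* By (13), $Z$ is locally absolutely continuous and $(t^{-H}Z(t))'=r^{-1}t^{-H}s'(t)$ almost everywhere. With $u=-\gamma\log t$, one has $t^{-H}=t^{-1/2}e^{u\tilde A}$. Therefore $\|t^{-H}Z(t)\|\le\|e^{u\tilde A}\|\to0$ as $t\to0$. Integrating over $(0,1]$ and taking the inner product with the unit vector $v=Z(1)$ gives

$$1=r^{-1}\int_0^1v^Tt^{-H}s'(t)\,dt\le r^{-1}\sigma\Big(\int_0^1\|v^Tt^{-H}\|^2dt\Big)^{1/2}\le r^{-1}\sigma(\Gamma/\gamma)^{1/2}.$$

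This excludes $r=\infty$ and proves the required bound. ∎

The error $x_n=\theta_n-\theta_*$ of the algorithm (1) – (3) satisfies (9) with

$$A_n=e_n(\alpha\phi(X_n)-\phi(X_{n-1}))^T,\qquad\xi_n=e_n\delta_n,\tag{14}$$

where $\delta_n=c(X_{n-1},X_n)+\theta_*^T(\alpha\phi(X_n)-\phi(X_{n-1}))$. A path $\{X_n\}_{n\ge0}$ is called *good* if the sequence (14) is regular and

$$\sum_{n=1}^\infty\beta^n(|\delta_n|+\|\phi(X_n)\|)<\infty.\tag{15}$$

The good paths form a Borel set. Changing $e_0$ in (3) by a vector $v$ changes $e_n$ by $\beta^nv$. Under (15), this changes (14) by an absolutely summable sequence. Consequently, *under (15), regularity does not depend on the value of $e_0$.*

The following form of Strassen's law is needed (Heyde and Scott, 1973); see also (Basu, 1973).

> If $\{\eta_k\}_{k\ge1}$ is a real, stationary, ergodic martingale difference sequence with $\varsigma=\|\eta_1\|_2<\infty$, then w.p.1 the uniform distance from the function $t\mapsto\ell_n^{-1}\sum_{k\le nt}\eta_k$ to $\mathcal S^1_\varsigma$ tends to zero.

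The law is usually stated for polygonal interpolations. This makes no difference, since a stationary square-integrable sequence is $o(n^{1/2})$ w.p.1 by the Borel–Cantelli lemma.

**Lemma 3.** *Let A1 – A5 hold, and let $X_0$ have distribution $\pi$. Then the path is good w.p.1.*

*Proof.* Extend the chain to a stationary sequence indexed by all integers, and let $\mathcal F_n$ be generated by $X_k$, $k\le n$. This sequence is ergodic because the invariant measure is unique. The series (15) has finite expectation, so it converges w.p.1. Hence, as in (Tsitsiklis and Van Roy, 1997), the trace may be replaced with its stationary version

$$e_n=\sum_{m=0}^\infty\beta^m\phi(X_{n-m-1}).$$

Then $\{A_n\}$ is stationary and, by A3, square-integrable, with

$$EA_n=\sum_{m=0}^\infty\beta^m\pi\big(\phi\,(\alpha P_{m+1}\phi-P_m\phi)^T\big)=A_*.$$

So (7) follows from the ergodic theorem. In the same way, $E\xi_n=b_*+A_*\theta_*=0$.

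To prove (8), write $\xi_n=\sum_m\beta^mY_{m,n}$, where $Y_{m,n}$ is $\phi(X_{n-m-1})\delta_n$ minus its mean. Conditioning on $\mathcal F_{n-1}$ in the term containing $c$, and using A3 and the Cauchy–Schwarz inequality, one gets $\|Y_{m,n}\|_2\le aF$. For $n>m$, the Markov property gives

$$E(Y_{m,n}|\mathcal F_0)=(P_{n-m-1}h_m)(X_0)-\pi(h_m),\qquad h_m=\phi\,\big(P_m\tilde c+(\alpha P_{m+1}\phi-P_m\phi)^T\theta_*\big).$$

By A4, the norms of these terms, summed over $n>m$, total at most $ag(X_0)$. Each of the $m+1$ terms with $0\le n\le m$ has $L^2$-norm at most $aF$. Therefore

$$\Big\|\sum_{n=0}^\infty\|E(\xi_n|\mathcal F_0)\|\Big\|_2\le a\sum_{m=0}^\infty\beta^m\big((m+1)F+G\big)=\sigma.$$

The decomposition of (Gordin, 1969) now applies. The series $U_k=\sum_{n\ge k}E(\xi_n|\mathcal F_k)$ converges in $L^2$, and $\|U_k\|_2\le\sigma$. The variables $D_k=U_{k+1}-E(U_{k+1}|\mathcal F_k)$ are stationary, ergodic martingale differences with $\|D_k\|_2\le\sigma$. Since $E(U_{k+1}|\mathcal F_k)=U_k-\xi_k$,

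$$\sum_{k=1}^n\xi_k=\sum_{k=1}^nD_k+U_1-U_{n+1}.$$

Here $\max_{1\le k\le n+1}\|U_k\|=o(n^{1/2})$ w.p.1. Strassen's law applies to each coordinate of $D_k$. The variances of the coordinates add up to at most $\sigma^2$, so the product of the corresponding one-dimensional sets lies in $\mathcal S^d_\sigma$. This proves (8). ∎

**Lemma 4.** *Let A1 – A5 hold. Then $\sigma(2\gamma\Gamma)^{1/2}\le C$.*

*Proof.* For $\mathrm{Re}\,\zeta\ge0$, let $T=T(\zeta)=(\zeta I-\tilde A)^{-1}$. The Hermitian part of $\zeta I-\tilde A$ is positive definite, hence so is $Q=(T+T^*)/2$. The eigenvalues of $T$ have modulus at most $\tilde\lambda_{\min}^{-1}$. Thus

$$\|T\|^2\le\mathrm{tr}(T^*T)=2\,\mathrm{tr}(Q^2)-\mathrm{Re}\,\mathrm{tr}(T^2)\le2(\mathrm{Re}\,\mathrm{tr}\,T)^2+|\mathrm{tr}(T^2)|\le(2d/\tilde\lambda_{\min})^2.$$

Since $d\lambda_{\min}\le-\mathrm{tr}\,A_*\le2F$, it follows that

$$\|T(\zeta)\|\le\rho=4F/(\lambda_{\min}\tilde\lambda_{\min}).$$

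The next step is taken from the usual proof of the Gearhart–Prüss theorem (Engel and Nagel, 2000, Theorem V.1.11). For real $\omega$ and a unit vector $v$, the identity $T(i\omega)=T(i\omega+\rho^{-1})(I+\rho^{-1}T(i\omega))$ gives $\|v^TT(i\omega)\|\le2\|v^TT(i\omega+\rho^{-1})\|$. As $T$ is the Laplace transform of $e^{u\tilde A}$, the Plancherel theorem and (6) yield

$$\Gamma\le4\int_0^\infty e^{-2u/\rho}du=2\rho.$$

Next, $\|A_*^{-1}\|=\|T((2\gamma)^{-1})\|\le\rho$ and $\|A_*^{-1}\|\le\mu^{-1}\le2\gamma$. Hence $\|A_*^{-1}\|\le(2\gamma\rho)^{1/2}$, and by Lemma 1,

$$a\le\|A_*^{-1}\|(\|A_*\|+2\|b_*\|)\le4F(1-\beta)^{-1}(2\gamma\rho)^{1/2}.$$

Finally, $F/(1-\beta)\le K/3$ and $G/(1-\beta)\le L/2$. So $\sigma\le a(K+L)/(2(1-\beta))$, and

$$\sigma(2\gamma\Gamma)^{1/2}\le\frac{4\sqrt2\,\gamma\rho F(K+L)}{(1-\beta)^2}\le\frac{16\sqrt2}9\cdot\frac{\gamma K^2(K+L)}{\lambda_{\min}\tilde\lambda_{\min}}\le C.\qquad∎$$

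*Proof of Theorem 1.* Lemma 1 gives $\tilde\lambda_{\min}>0$. By Lemma 3, the Borel set of initial states from which the path is good w.p.1 has $\pi$-measure one. By Harris recurrence, the first entrance time $\tau$ into this set is finite w.p.1 for every initial distribution (Meyn and Tweedie, 1993). By the strong Markov property, $\{X_{\tau+n}\}_{n\ge0}$ is good w.p.1.

Fix such an outcome. The sequence $\{(A_{\tau+n},\xi_{\tau+n})\}_{n\ge1}$ is obtained from a good path with the initial trace $e_\tau$, so it is regular. The steps $\{\gamma_{\tau+n}\}_{n\ge1}$ satisfy A1 with the same $\gamma$. Lemma 2, applied to $x_n=\theta_{\tau+n}-\theta_*$, bounds the left-hand side of (5) by $\sigma(2\gamma\Gamma)^{1/2}$. By Lemma 4, this is at most $C$. ∎

## 4. SPECIAL CASES

The constant is particularly simple when the data are bounded and the chain is uniformly ergodic.

**Corollary 1.** *Let A1, A2 and A5 hold, and let $|c|\le N$ and $\|\phi\|\le N$ for some constant $N$. Suppose that the signed measure $P_n(x,\cdot)-\pi$ has total absolute mass at most $M\kappa^n$ for all $x$ and $n\ge0$, where $M<\infty$ and $\kappa\in(0,1)$. Then (5) holds with*

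$$K=\frac{3N^2}{1-\beta},\qquad L=\frac{2MN^2}{(1-\beta)(1-\kappa)}.$$

*Proof.* The functions $h$ in A4 are bounded by $N^2$. So A3 and A4 hold with $f=N$ and $g=MN^2/(1-\kappa)$. ∎

The bound of Lemma 2 can be attained. Let $d=1$, $A_n=A_*=-1$ and $\gamma_n=1/n$, and let $\{\xi_n\}$ be i.i.d. with mean zero and variance $\sigma^2$. Then $x_n$ is the sample mean and $\Gamma=1$. The bound equals $\sqrt2\,\sigma$, which is the exact value given by the classical law of the iterated logarithm. No optimality is claimed for $C$.

## 5. CONCLUSION

Under A1 – A5, the iterated logarithm bound of (Tadić, 2002) has been proved with a smaller explicit constant. After rescaling, the largest excursions of the error solve the linear equation (13), whose input belongs to Strassen's set. One application of the Cauchy–Schwarz inequality to the solution then gives stability, convergence and the rate together.
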